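\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,geometry,setspace,sectsty}
\usepackage[authoryear]{natbib}
\usepackage[tableposition=top]{caption}
\sectionfont{\centering}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\onehalfspacing
\sloppy

\title{\bf First Difference GMM with Limited Lags and the Persistence of Large Sample Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
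\maketitle

\begin{abstract}
A standard remedy for the bias of generalized method of moments (GMM) estimators in long dynamic panels is to use only the $L$ most recent lags as instruments. The remedy is known to work when fixed effects are removed by forward orthogonal deviations. This paper determines what it achieves when they are removed by first differences. I derive the limit distribution of the one-step Arellano--Bond estimator as $L$, the number of periods ($T$), and the number of units ($n$) increase jointly. In a first-order autoregression, limiting the lags multiplies the all-instrument bias by $(1+\kappa^{-1}\tanh\kappa)/2$, where $\kappa^2=3T^2/(\rho L^3)$ and $\rho$ is the second moment of the fixed effect divided by the error variance. Thus at least half of the bias remains, however slowly $L$ grows. If fixed effects are present and $L$ grows faster than $T^{2/3}$, all of it remains, even though almost all moment restrictions have been discarded. A matrix version of the formula holds for regressions with several predetermined regressors.
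\end{abstract}

\newpage

\section{Introduction \label{intro}}

\cite{Alvarez2003} studied generalized method of moments (GMM) estimation of the first-order autoregressive (AR(1)) panel data model
\begin{equation} \label{ar1}
y_{i,t}=\beta y_{i,t-1}+\eta_i+v_{i,t}, \qquad |\beta|<1,
\end{equation}
when the number of periods ($T$) and the number of units ($n$) are both large. With every available lag serving as an instrument, they found a bias of $-(1+\beta)/n$. If $T/n\rightarrow c>0$, this bias is of the same order as the standard error, and confidence intervals undercover. The usual advice is to cap the number of lags used as instruments at some $L$ well below $T$ \citep[see, e.g.,][]{Roodman2009}.

When all lags are used, removing the fixed effects by first differences (FD) and removing them by forward orthogonal deviations (FOD) lead to the same estimator \citep{Arellano1995}. Once the lags are capped, the estimators differ \citep{Phillips2019}. For FOD GMM the cap does its job. \cite{Phillips2024} shows that the bias term vanishes for $L=O(T^{\alpha})$ whenever $T^{2\alpha}(\ln T)^2/(nT)\rightarrow 0$. If $T/n\rightarrow c$, this allows every $\alpha<1$. Phillips cautions that his conclusion is tied to the FOD transformation, and in his simulations FD GMM intervals undercover. In the published version of that paper the distortion grows with $T$ and the number of instruments \citep{Phillips2026}. This raises a question: with first differences, what fraction of the bias does a cap of $L$ lags remove?

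The closest earlier results concern the two ends of the range of $L$. \cite{Hsiao2017} find that FD GMM estimators of (\ref{ar1}) have an asymptotic bias of order $\sqrt{c}$ with either one lag or all lags. \cite{Phillips2026} extends the all-lags bias formula to regressions with predetermined regressors. Among other related papers, \cite{Bun2006} obtain orders of magnitude for the bias under several instrument sets, \cite{Okui2009} chooses the number of lags for FOD GMM from an approximate mean squared error, and \cite{Chen2019} and \cite{Chernozhukov2024} reduce bias by sample splitting and by LASSO selection. To my knowledge, the limit distribution of FD GMM between the two ends has not been derived. One might guess that the bias is of order $L/n$, the ratio of moment restrictions to observations. Or one might guess that it is the all-lags bias times the share of moment restrictions retained, which is about $2L/T$. Both guesses are wrong.

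For the model in (\ref{ar1}), this paper shows that the bias of the one-step FD GMM estimator of \cite{Arellano1991} is
\begin{equation} \label{headline}
-\frac{1+\beta}{n}\cdot\frac12\left(1+\frac{\tanh\kappa}{\kappa}\right), \qquad
\kappa:=\left(\frac{3\,\text{var}(v_{i,t})\,T^2}{E(\eta_i^2)\,L^3}\right)^{1/2}.
\end{equation}
Suppose $T/n\rightarrow c>0$, $E(\eta_i^2)>0$, and $L$ grows like $T^{\alpha}$. For every $\alpha\in(0,2/3)$, the asymptotic bias is exactly one half of the Alvarez--Arellano bias. For every $\alpha\in(2/3,1)$, the limit distribution is exactly the one obtained with all lags. The entire transition takes place at $\alpha=2/3$. By contrast, FOD GMM with the same instruments has the same asymptotic variance and no asymptotic bias throughout this range.

The result is a joint limit, and it is proved for regressions whose instruments are lags of a general stationary linear process. It requires $L\rightarrow\infty$, at any rate, and $(L\ln L+\ln T)/n\rightarrow 0$. In particular, it covers panels in which $T$ is much larger than $n$, where the all-lags weighting matrix is singular.

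\section{FD GMM \label{analysis}}

\subsection{The model and estimator}

Consider the regression
\begin{equation*}
y_{i,t}=\bs{x}_{i,t}'\bs{\beta}+\eta_i+v_{i,t} \qquad (t=1,\ldots,T,\; i=1,\ldots,n),
\end{equation*}
where $\bs{x}_{i,t}$ is $K\times 1$. Both the regressors and the instruments are built from a $d\times1$ vector of predetermined variables, $\bs{h}_{i,t}$. Specifically,
\begin{equation*}
\bs{x}_{i,t}=\sum_{l=0}^{p}\bs{B}_l\bs{h}_{i,t-l}
\qquad\text{and}\qquad
\bs{z}_{i,t}':=\left(\bs{h}_{i,\max(1,t-L+1)}',\ldots,\bs{h}_{i,t}'\right),
\end{equation*}
where $p$ and the $K\times d$ matrices $\bs{B}_l$ are fixed. Set $\bs{B}:=\sum_{l}\bs{B}_l$. In the leading case, $\bs{h}_{i,t}=\bs{x}_{i,t}$, so that $d=K$ and $\bs{B}=\bs{I}$. In a $K$th-order autoregression, $h_{i,t}=y_{i,t-1}$, $d=1$, and $\bs{B}$ is a column of ones.

The vector $\bs{z}_{i,t}$ holds the instruments for the equation whose error is $v_{i,t+1}-v_{i,t}$ ($t=1,\ldots,T-1$). Let $\bs{Z}_{i}$ be the block-diagonal matrix with blocks $\bs{z}_{i,1}',\ldots,\bs{z}_{i,T-1}'$. Let $\bs{D}$ be the $(T-1)\times T$ differencing matrix, and let $\bs{y}_i$ and $\bs{X}_i$ stack $y_{i,t}$ and $\bs{x}_{i,t}'$ over $t$. The one-step FD GMM estimator is
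\begin{equation} \label{fd}
\widetilde{\bs{\beta}}:=\widetilde{\bs{A}}^{-1}\frac{1}{nT}\sum_{i=1}^n\bs{X}_i'\bs{D}'\bs{Z}_i
\left(\sum_{i=1}^n\bs{Z}_i'\bs{D}\bs{D}'\bs{Z}_i\right)^{-1}\sum_{i=1}^n\bs{Z}_i'\bs{D}\bs{y}_i ,
\end{equation}
where
\begin{equation*}
\widetilde{\bs{A}}:=\frac{1}{nT}\sum_{i=1}^n\bs{X}_i'\bs{D}'\bs{Z}_i
\left(\sum_{i=1}^n\bs{Z}_i'\bs{D}\bs{D}'\bs{Z}_i\right)^{-1}\sum_{i=1}^n\bs{Z}_i'\bs{D}\bs{X}_i .
\end{equation*}
Its conventional variance estimator is $\widetilde{\sigma}^2\widetilde{\bs{A}}^{-1}/(nT)$, where $\widetilde{\sigma}^2$ is the sum of squared differenced residuals divided by $2n(T-1)$.

\subsection{How much asymptotic bias remains \label{bias}}

The analysis uses the following conditions.

\begin{itemize}
\item[A1:] The units are independent and identically distributed (i.i.d.), and their distribution does not depend on $n$, $T$, or $L$.
\item[A2:] For all integers $t$, $\bs{h}_{i,t}=\bs{\mu}_i+\bs{w}_{i,t}$, where $\bs{w}_{i,t}=\sum_{j\ge0}\bs{\Psi}_j\bs{\varepsilon}_{i,t-j}$. The $d\times d$ matrices $\bs{\Psi}_j$ are absolutely summable, and $\bs{\Psi}(z):=\sum_j\bs{\Psi}_jz^j$ is nonsingular for $|z|=1$. The variance matrix $\bs{A}$ of $\bs{x}^{\circ}_{i,t}:=\sum_l\bs{B}_l\bs{w}_{i,t-l}$ is positive definite.
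\item[A3:] The pairs $(\bs{\varepsilon}_{i,t+1},v_{i,t})$ are i.i.d.\ across $t$ and independent of $\bs{\mu}_i$. They have mean zero, $\text{Var}(\bs{\varepsilon}_{i,t})=\bs{I}$, and $\text{var}(v_{i,t})=\sigma^2>0$.
\item[A4:] The error $v_{i,t}$ and the entries of $\bs{\mu}_i$ and $\bs{\varepsilon}_{i,t}$ are sub-Gaussian.
\item[A5:] $n,T,L\rightarrow\infty$ jointly, with $L\le T-1$ and $(L\ln L+\ln T)/n\rightarrow0$.
\end{itemize}

Assumption A2 says that the predetermined variables are stationary around a unit-specific level, and it rules out redundant instruments. The level $\bs{\mu}_i$ may have a nonzero mean or a singular second-moment matrix, and it may be related to $\eta_i$ in any way. Assumption A3 makes the errors homoskedastic and serially independent, which is the case for which the weighting matrix in (\ref{fd}) is designed. It does not restrict the dependence between $v_{i,t}$ and the next period's innovation, so feedback is allowed. Assumption A4 holds, for example, for normal and for bounded variables. With such disturbances, stationary panel autoregressions satisfy A1 through A4, as does the stationary version of the data generating process simulated in \cite{Phillips2024}. When $T/n\rightarrow c\in(0,\infty)$, Assumption A5 amounts to $L\rightarrow\infty$ and $L=o(T/\ln T)$.

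Three further quantities enter the bias:
\begin{equation*}
\bs{\gamma}:=\sum_{s=1}^{\infty}E(\bs{h}_{i,t+s}v_{i,t}), \qquad
\bs{\Omega}:=\bs{\Psi}(1)\bs{\Psi}(1)', \qquad
\bs{\Sigma}_{\mu}:=E(\bs{\mu}_i\bs{\mu}_i').
\end{equation*}
They are the total feedback, the long-run variance of $\bs{w}_{i,t}$, and the second moment of the level. Because $\bs{\Omega}$ is positive definite, there are vectors $\bs{b}_1,\ldots,\bs{b}_d$ and numbers $\rho_k\ge0$ such that
\begin{equation*}
\bs{\Sigma}_{\mu}\bs{b}_k=\rho_k\bs{\Omega}\bs{b}_k, \qquad \bs{b}_k'\bs{\Omega}\bs{b}_k=1, \qquad \sum_{k=1}^d\bs{\Omega}\bs{b}_k\bs{b}_k'=\bs{I}.
\end{equation*}
Define
\begin{equation*}
F(\kappa):=\frac12\left(1+\frac{\tanh\kappa}{\kappa}\right), \qquad
\kappa_k:=\left(\frac{3T^2}{\rho_kL^3}\right)^{1/2}, \qquad
\bs{F}_{T,L}:=\sum_{k=1}^dF(\kappa_k)\,\bs{\Omega}\bs{b}_k\bs{b}_k',
\end{equation*}
with $\kappa_k=\infty$ if $\rho_k=0$. The function $F$ decreases continuously from $F(0):=1$ to $F(\infty):=1/2$. Finally, let
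\begin{equation*}
\bs{s}_{n,T}:=\bs{A}^{-1}\frac{1}{\sqrt{nT}}\sum_{i=1}^n\sum_{t=1}^T\bs{x}^{\circ}_{i,t}v_{i,t}.
\end{equation*}
The main result follows. All proofs are in the appendix.

\begin{theorem} \label{main}
Under A1 through A5, $\widetilde{\bs{\beta}}$ is well defined with probability approaching one, and
\begin{equation*}
\sqrt{nT}\left(\widetilde{\bs{\beta}}-\bs{\beta}\right)
=\bs{s}_{n,T}-d\sqrt{\frac{T}{n}}\,\bs{A}^{-1}\bs{B}\bs{F}_{T,L}\bs{\gamma}+o_p\!\left(1+\sqrt{\frac{T}{n}}\right).
\end{equation*}
Moreover, $\bs{s}_{n,T}\dto N(\bs{0},\sigma^2\bs{A}^{-1})$ and $\widetilde{\sigma}^2\widetilde{\bs{A}}^{-1}\pto\sigma^2\bs{A}^{-1}$.
\end{theorem}

To interpret the theorem, take $\bs{h}_{i,t}=\bs{x}_{i,t}$. The bias term when all lags are used is then $-K\sqrt{T/n}\,\bs{A}^{-1}\bs{\gamma}$ \citep[Theorem 1]{Phillips2026}. Capping the lags inserts the matrix $\bs{F}_{T,L}$, whose eigenvalues lie between $1/2$ and $1$. If $L/T^{2/3}\rightarrow0$, then $\bs{F}_{T,L}\rightarrow\bs{I}/2$. The bias of every coefficient is then halved, whatever the dynamics, the feedback, or the distribution of the fixed effects. If $L/T^{2/3}\rightarrow\infty$ and $\bs{\Sigma}_{\mu}$ is nonsingular, then $\bs{F}_{T,L}\rightarrow\bs{I}$, and the cap accomplishes nothing to first order.

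An informal account of the proof may help. FD GMM is two-stage least squares in levels. Its instruments are the combinations, in each period, of the latest $L+1$ values of $\bs{h}_{i,s}$, subject to the restriction that the coefficients on each $\bs{h}_{i,s}$ sum to zero over time. Without that restriction the first stage would be run period by period, and it would produce no correlation between fitted values and errors. The bias therefore comes from the restrictions. There are $dT$ of them, whatever the value of $L$, and this is why the bias is of order $1/n$.

The constant depends on the first-stage residual. With one variable, this residual is close to a moving average of $w_{i,t},\ldots,w_{i,t-L}$ whose weights sum to about one, plus a small multiple of $\mu_i$. The weight on lag $j$ contributes to the bias in proportion to $1-j/L$. Flat weights give the smallest residual variance, and they give the factor $1/2$. But flat weights require an instrument for the differenced equation that contains $(L/2)\mu_i$. This loading must be built up from zero at the start of the sample and run down to zero at the end, which adds a term of order $\rho L^2/T$ to the residual sum of squares. The tilted weights $(4-6j/L)/L$ need no such loading, and they give the factor $1$. They add a term of order $T/L$. The two costs are comparable when $\rho L^3$ is of order $T^2$. The best compromise lets the tilt vary over the sample like a hyperbolic cosine, whose average is $\kappa^{-1}\tanh\kappa$.

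\subsection{A comparison with FOD GMM}

Let $\ddot{y}_{i,t}:=c_t\{y_{i,t}-(T-t)^{-1}\sum_{s=t+1}^Ty_{i,s}\}$, where $c_t^2:=(T-t)/(T-t+1)$, and define $\ddot{\bs{x}}_{i,t}$ in the same way. Stack these over $i$ to get $\ddot{\bs{y}}_t$ and $\ddot{\bs{X}}_t$. Let $\bs{P}_t$ be the orthogonal projection on the columns of $(\bs{z}_{1,t},\ldots,\bs{z}_{n,t})'$. The FOD GMM estimator that uses the same instruments as (\ref{fd}) is
\begin{equation*}
\widehat{\bs{\beta}}:=\left(\sum_{t=1}^{T-1}\ddot{\bs{X}}_t'\bs{P}_t\ddot{\bs{X}}_t\right)^{-1}\sum_{t=1}^{T-1}\ddot{\bs{X}}_t'\bs{P}_t\ddot{\bs{y}}_t .
\end{equation*}
That this estimator has no bias term is due to \cite{Phillips2024,Phillips2026}; see also \cite{Okui2009}. The purpose of the next theorem is to show that the two estimators share the same random component.

\begin{theorem} \label{compare}
Under A1 through A5, $\sqrt{nT}(\widehat{\bs{\beta}}-\bs{\beta})=\bs{s}_{n,T}+o_p(1)$. Hence, if $T/n$ is bounded away from zero,
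\begin{equation*}
n\left(\widetilde{\bs{\beta}}-\widehat{\bs{\beta}}\right)+d\,\bs{A}^{-1}\bs{B}\bs{F}_{T,L}\bs{\gamma}\pto\bs{0}.
\end{equation*}
\end{theorem}

To first order, then, FD GMM equals FOD GMM plus a nonrandom error. The bias buys no reduction in variance.

\section{An illustration \label{illustration}}

For the model in (\ref{ar1}), Theorem \ref{main} takes the following form.

\begin{corollary} \label{ar1cor}
Let $y_{i,t}$ be the stationary solution of (\ref{ar1}). Suppose the $v_{i,t}$s are i.i.d.\ and sub-Gaussian with mean zero and variance $\sigma^2>0$, and the $\eta_i$s are i.i.d., sub-Gaussian, and independent of the errors. Suppose A5 holds and the quantity $\kappa$ in (\ref{headline}) converges to $\kappa_0\in[0,\infty]$. If $T/n\rightarrow c<\infty$, then
\begin{equation*}
\sqrt{nT}\left(\widetilde{\beta}-\beta\right)\dto N\left(-\sqrt{c}\,(1+\beta)F(\kappa_0),\;1-\beta^2\right).
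\end{equation*}
If $T/n\rightarrow\infty$, then $n(\widetilde{\beta}-\beta)\pto-(1+\beta)F(\kappa_0)$.
\end{corollary}

When $T/n\rightarrow c$, the usual $t$-statistic is therefore asymptotically normal with variance one and mean $-F(\kappa_0)\{c(1+\beta)/(1-\beta)\}^{1/2}$. Table \ref{coverage} gives the implied coverage for $c=1/2$. Moving left in the table corresponds to using fewer lags. When $T/n\rightarrow\infty$, coverage tends to zero for every choice of $L$ permitted by A5. In both cases, Theorem \ref{compare} shows that the FOD GMM estimator is correctly centered.

\begin{table}[t]
\caption{Limiting coverage of 95-percent FD GMM intervals, $T/n\rightarrow1/2$.}
\label{coverage}
\begin{center}
\begin{tabular}{lcccccc}
\hline
$\kappa_0$ & $\infty$ & 4 & 2 & 1 & 0.5 & 0 \\
$F(\kappa_0)$ & 0.500 & 0.625 & 0.741 & 0.881 & 0.962 & 1.000 \\
\hline
$\beta=0.50$ & 91 & 88 & 85 & 81 & 78 & 77 \\
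$\beta=0.75$ & 85 & 78 & 72 & 62 & 56 & 54 \\
\hline
\end{tabular}
\end{center}
Note: The entries are computed from Corollary \ref{ar1cor}. They are not simulation results.
\end{table}

The value $\kappa=1$ corresponds to $L=\{3\sigma^2T^2/E(\eta_i^2)\}^{1/3}$. For $T=100$, this is about 31 lags if $E(\eta_i^2)=\sigma^2$ and about 12 lags if $E(\eta_i^2)=16\sigma^2$. Note also that $E(\eta_i^2)$ is an uncentered moment, because the instruments are levels. Adding a constant to $y_{i,t}$ leaves the differenced equations unchanged, but in the transitional range it changes the asymptotic bias.

\section{Conclusion \label{conclusion}}

Capping the lag depth of the instruments removes the large sample bias of FOD GMM. Applied to one-step FD GMM, the same cap removes exactly half of the bias if it grows more slowly than $T^{2/3}$. With nondegenerate fixed effects, it removes none of the bias if it grows faster. The number of moment restrictions is therefore a poor guide to the bias of this estimator, and a researcher who caps the lags in order to control bias should use forward orthogonal deviations.

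The results have limits. They do not cover fixed $L$, or $L$ of order $n/\ln n$ or larger. Nor do they cover heteroskedastic errors, two-step weighting, or collapsed instruments.

\section*{Appendix: Proofs}

The proof of Theorem \ref{main} rests on four lemmas. Lemmas \ref{helmert} and \ref{residual} describe the population first-stage residual. Lemma \ref{geometry} describes the restrictions imposed by differencing. Lemma \ref{expansion} is a stochastic expansion in the tradition of \cite{Nagar1959}.

\subsection*{Notation and preliminary facts}

The subscript $i$ is dropped for a representative unit. The Euclidean, operator, Frobenius, and $L^q$ norms are $|\cdot|$, $\|\cdot\|_{\op}$, $\|\cdot\|_F$, and $\|\cdot\|_q$. The letter $C$ denotes constants that do not depend on $n$, $T$, or $L$. Because $L\rightarrow\infty$, we may assume $L>\max(p,1)$. Assumptions A1 through A5 are maintained throughout.

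Let $\cL$ be the space of random variables $\bs{a}'\bs{\mu}+\sum_t\bs{a}_t'\bs{\varepsilon}_t$ with nonrandom, square-summable coefficients. The first term ranges over a finite-dimensional space. The second is orthogonal to it and is a sum of independent, centered sub-Gaussian variables. Hence the sub-Gaussian norm of every $\zeta\in\cL$ is at most $C\|\zeta\|_2$. In particular,
\begin{equation} \label{moments}
\|\zeta\|_8\le C\|\zeta\|_2 \qquad (\zeta\in\cL).
\end{equation}
By A2, the eigenvalues of the spectral density of $\bs{w}_t$ are bounded above and away from zero. Thus
\begin{equation} \label{spectral}
\frac1C\sum_s|\bs{a}_s|^2\le E\Big(\sum_s\bs{a}_s'\bs{w}_s\Big)^2\le C\sum_s|\bs{a}_s|^2 .
\end{equation}
The lower bound also holds with $\bs{h}_s$ in place of $\bs{w}_s$, because $\bs{\mu}$ is orthogonal to the $\bs{w}_s$s.

Let $\cH:=\cL^T$. For $f,g\in\cH$, write $f\cdot g:=\sum_{t=1}^Tf_tg_t$, $\langle f,g\rangle:=E(f\cdot g)$, and $\|f\|^2:=\langle f,f\rangle$. The symbol $\Pi$ denotes orthogonal projection in $\cH$. Call $f$ \emph{adapted} if $f_t$ involves only $\bs{\mu}$ and $\bs{\varepsilon}_s$, $s\le t$. Let $\cF_t$ be generated by $\{\bs{\mu}_i,\bs{\varepsilon}_{i,s},v_{i,s-1}:s\le t,\ i\le n\}$. The period-$t$ errors are independent of $\cF_t$ and measurable with respect to $\cF_{t+1}$. So, for adapted $f$, the sum $f\cdot v:=\sum_tf_tv_t$ is a martingale sum. By orthogonality, and by the Burkholder and Minkowski inequalities,
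\begin{equation} \label{martingale}
\|f\cdot v\|_2=\sigma\|f\| \qquad\text{and}\qquad \|f\cdot v\|_4\le C\|f\|.
\end{equation}

For $1\le s,t\le T$, set $I_s:=\{s,\ldots,\min(s+L,T)\}$ and $J_t:=\{\max(1,t-L),\ldots,t\}$. Then $t\in I_s$ if and only if $s\in J_t$. Define
\begin{equation*}
\cW:=\Big\{f: f_t=\sum_{s\in J_t}\bs{c}_{t,s}'\bs{h}_s\Big\}, \qquad
\cV:=\Big\{f\in\cW:\sum_{t\in I_s}\bs{c}_{t,s}=\bs{0}\ \text{for all } s\Big\},
\end{equation*}
and let $\cN$ be the orthogonal complement of $\cV$ in $\cW$. By (\ref{spectral}),
\begin{equation} \label{coefficients}
\sum_{t,s}|\bs{c}_{t,s}|^2\le C\|f\|^2 \qquad (f\in\cW).
\end{equation}
The coefficients of $f$ are therefore unique, and $\dim\cN=dT$.

A column of $\bs{D}'\bs{Z}_i$ has an entry of $\bs{h}_{i,s}$ in period $t+1$, its negative in period $t$, and zeros elsewhere, where $t$ and $t+1$ both belong to $I_s$. These columns form a basis of $\cV$. For $f\in\cH$, let $\bs{f}\in\mathbb{R}^{nT}$ stack the $n$ sample copies of $f$, and let $\bs{f}_t\in\mathbb{R}^n$ be its period-$t$ block. Let $\bs{P}$ be the orthogonal projection of $\mathbb{R}^{nT}$ on $\{\bs{f}:f\in\cV\}$. This projection annihilates variables that are constant over time. Hence, whenever the inverses in (\ref{fd}) exist,
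\begin{equation} \label{tsls}
\widetilde{\bs{A}}=\frac{1}{nT}\bs{X}^{\circ\prime}\bs{P}\bs{X}^{\circ}, \qquad
\widetilde{\bs{\beta}}-\bs{\beta}=\widetilde{\bs{A}}^{-1}\frac{1}{nT}\bs{X}^{\circ\prime}\bs{P}\bs{v},
\end{equation}
where $\bs{X}^{\circ}$ and $\bs{v}$ stack the $\bs{x}_{i,t}^{\circ\prime}$s and the $v_{i,t}$s.

\subsection*{Four lemmas}

The first lemma handles the two ends of the sample. It uses the Helmert contrasts, that is, the backward orthogonal deviations that \cite{Hayakawa2009} employs as instruments.

\begin{alemma} \label{helmert}
Let $\bs{a}\in\mathbb{R}^L$ have entries that sum to zero and are bounded by $M$ in absolute value. There is a lower triangular $L\times L$ matrix with zero row sums, column sums $\bs{a}$, and squared Frobenius norm at most $4M^2(1+\ln L)$. The same is true with the roles of rows and columns exchanged.
\end{alemma}

\noindent{\em Proof}: For $k=2,\ldots,L$, let $\bs{e}_k:=\{k(k-1)\}^{-1/2}(-1,\ldots,-1,k-1,0,\ldots,0)'$, with $k-1$ in position $k$. These vectors are an orthonormal basis of the vectors whose entries sum to zero, and $|\bs{a}'\bs{e}_k|\le2M$. Let the $t$th row of the matrix be $\sum_{k=2}^t(\bs{a}'\bs{e}_k)\bs{e}_k'/(L-k+1)$. The matrix is lower triangular, each row sums to zero, and the rows add up to $\bs{a}'$. Its squared norm is $\sum_k(\bs{a}'\bs{e}_k)^2/(L-k+1)\le4M^2(1+\ln L)$. For the last claim, reverse the order of the entries of $\bs{a}$ and reflect the resulting matrix in its antidiagonal. \qed

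\bigskip

The bias will turn out to be governed by the linear functional
\begin{equation*}
\Lambda(f):=\frac{1}{L+1}\sum_{s=1}^{T-L}\;\sum_{t,t'\in I_s}E(f_tv_{t'}) \qquad (f\in\cH).
\end{equation*}
Each $t$ belongs to at most $L+1$ of the sets $I_s$. The Cauchy--Schwarz inequality therefore gives
\begin{equation} \label{lipschitz}
|\Lambda(f)|\le\sigma\sum_{s=1}^{T-L}\Big(\sum_{t\in I_s}Ef_t^2\Big)^{1/2}\le\sigma\sqrt{T(L+1)}\,\|f\|.
\end{equation}

\begin{alemma} \label{residual}
Let $(\bs{b},\rho,\kappa)$ be one of the triples $(\bs{b}_k,\rho_k,\kappa_k)$, and let $0\le l\le p$. Set $u_t:=\bs{b}'\bs{w}_{t-l}$ and $r:=u-\Pi_{\cV}u$.
\begin{itemize}
\item[(a)] $\|r\|^2\le C(T/L+\ln L)$.
\item[(b)] If $(L\ln L)/T\rightarrow0$, then $\Lambda(r)/T-F(\kappa)\,\bs{b}'\bs{\gamma}\rightarrow0$.
\end{itemize}
\end{alemma}

\noindent{\em Proof}: It suffices to treat $l=0$. To see this, take $l<p$, and set $g_t:=\bs{b}'\bs{h}_{t-l}$ for $l<t<T$ and $g_t:=0$ otherwise. The sequence $g_t-g_{t-1}$ belongs to $\cV$, and it equals $\bs{b}'\bs{w}_{t-l}-\bs{b}'\bs{w}_{t-l-1}$ except in at most $l+2$ periods. The residuals for $l$ and $l+1$ therefore differ by at most $C$ in norm. This does not affect (a), and by (\ref{lipschitz}) it does not affect (b).

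\medskip
\noindent{\em Step 1: a trial residual.} Fix $\theta\in C^1[0,1]$ with $\theta(0)=\theta(1)=1$, and write $\theta_t:=\theta(t/T)$. Constants may depend on $\theta$, and on the function $\chi$ introduced below, unless otherwise stated. Define
\begin{equation*}
\pi_j:=\frac{3(j+1)(L-j)}{(L+1)(L+2)} \qquad (-1\le j\le L).
\end{equation*}
Then $\pi_{-1}=\pi_L=0$, $0\le\pi_j\le1$, $\sum_j\pi_j=L/2$, and $\pi_j-\pi_{j-1}=3(L-2j)/\{(L+1)(L+2)\}$. For $1\le t\le T$, set
\begin{equation*}
R_{t,t-j}:=\frac{1}{L+1}+\theta_t\pi_j-\theta_{t-1}\pi_{j-1} \qquad (0\le j\le L),
\end{equation*}
and set $R_{t,s}:=0$ for all other integers $s$. Uniformly in $t$ and $j$,
\begin{equation} \label{Rshape}
R_{t,t-j}=\frac1L\left\{1+3\theta_t\left(1-\frac{2j}{L}\right)\right\}+O\left(\frac{1}{L^2}+\frac1T\right).
\end{equation}
Row $t$ of $R$ sums to $1+\delta_t$, where $\delta_t:=(L/2)(\theta_t-\theta_{t-1})$. With $m:=\bs{b}'\bs{\mu}$, define
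\begin{equation*}
r^{\theta}_t:=\sum_sR_{t,s}u_s+\delta_tm, \qquad\text{so that}\qquad
u_t-r^{\theta}_t=\bs{b}'\bs{h}_t-\sum_sR_{t,s}\bs{b}'\bs{h}_s .
\end{equation*}

The column sums of $R$ telescope. Let $a_j:=(L-j)/(L+1)-\pi_j$ for $0\le j<L$. These numbers are bounded and sum to zero. Column $s$ of $R$ sums to one for $1\le s\le T-L$. Because $\theta_0=\theta_T=1$, column $T-j$ sums to $1-a_j$ and column $-j$ sums to $a_j$ ($0\le j<L$).

Now delete the columns $s\le0$. This removes at most $L^2$ entries, each of order $1/L$. It changes the first $L$ row sums by bounded amounts whose total is $-\sum_ja_j=0$. By Lemma \ref{helmert}, we can restore those row sums, without changing any column sum, by adding a lower triangular block in the first $L$ rows and columns. By the same lemma, we can bring the last $L$ column sums to one, without changing any row sum, by adding a lower triangular block in the last $L$ rows and columns.

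The resulting array $R^{\ast}$ is supported on $\{(t,s):s\in J_t\}$. Its columns $1,\ldots,T$ sum to one, it has the same row sums as $R$, and $\sum_{t,s}(R^{\ast}_{t,s}-R_{t,s})^2\le C\ln L$. Hence $f_t:=\bs{b}'\bs{h}_t-\sum_sR^{\ast}_{t,s}\bs{b}'\bs{h}_s$ defines an element of $\cV$. Because the row sums agree, $u_t-r^{\theta}_t-f_t=\sum_s(R^{\ast}_{t,s}-R_{t,s})u_s$. By (\ref{spectral}), $\dist(u-r^{\theta},\cV)^2\le C\ln L$. It follows that
\begin{equation} \label{trial}
\|r\|\le\|r^{\theta}\|+C\sqrt{\ln L}
\qquad\text{and}\qquad
\|r-r^{\theta}\|\le\|\Pi_{\cV}r^{\theta}\|+C\sqrt{\ln L}.
\end{equation}
For $\theta\equiv1$ we have $\delta_t=0$, and so $\|r^{\theta}\|^2\le CT/L$. This proves (a). From here on, assume $(L\ln L)/T\rightarrow0$.

\medskip
\noindent{\em Step 2: near orthogonality to $\cV$.} Let $\bs{\Gamma}_l:=E(\bs{w}_s\bs{w}_{s-l}')$. These matrices are absolutely summable over the integers, and their sum is $\bs{\Omega}$. Since $E(\bs{\mu}m)=\rho\bs{\Omega}\bs{b}$,
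\begin{equation*}
E(\bs{h}_sr^{\theta}_t)=(R_{t,s}+\rho\delta_t)\bs{\Omega}\bs{b}+\bs{e}_{t,s}, \qquad
\bs{e}_{t,s}:=\sum_l(R_{t,s-l}-R_{t,s})\bs{\Gamma}_l\bs{b}.
\end{equation*}
By (\ref{Rshape}), the quantity $L\max_t\sum_s(R_{t,s-l}-R_{t,s})^2$ is bounded uniformly in $l$ and tends to zero for each fixed $l$. Minkowski's inequality and dominated convergence give $\sum_{t,s}|\bs{e}_{t,s}|^2=o(T/L)$.\footnote{That slowly varying weights respond only to the long-run variance is the idea behind the efficiency results of \cite{Grenander1957}.}

Fix a second function $\chi\in C^1[0,1]$, with $\chi\equiv0$ if $\rho=0$. Set
\begin{equation*}
\chi_t:=\frac{6T}{L^2}\,\chi(t/T), \qquad \lambda_s:=\frac1L+\chi_s+\frac3L\,\chi'(s/T).
\end{equation*}
For $s=t-j\in J_t$, uniform continuity of $\chi'$ gives $\chi_t-\chi_s=(6j/L^2)\chi'(t/T)+o(1/L)$. Combining this with (\ref{Rshape}), we get, uniformly,
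\begin{equation} \label{dual}
R_{t,s}+\chi_t-\lambda_s=\frac3L\left(1-\frac{2j}{L}\right)(\theta-\chi')(t/T)+o(1/L).
\end{equation}
Let $f\in\cV$ have coefficients $\bs{c}_{t,s}$. Then $\sum_{t,s}\lambda_s\bs{c}_{t,s}=\bs{0}$, and so
\begin{equation*}
\langle r^{\theta},f\rangle=\sum_{t,s}\bs{c}_{t,s}'\left\{(R_{t,s}+\chi_t-\lambda_s)\bs{\Omega}\bs{b}+\bs{e}_{t,s}\right\}
+\sum_t(\rho\delta_t-\chi_t)\sum_s\bs{c}_{t,s}'\bs{\Omega}\bs{b}.
\end{equation*}
If $\rho=0$, the second sum vanishes. If $\rho>0$, then $E(f_tm)=\rho\sum_s\bs{c}_{t,s}'\bs{\Omega}\bs{b}$ and $Em^2=\rho$, so that $|\sum_s\bs{c}_{t,s}'\bs{\Omega}\bs{b}|\le\rho^{-1/2}\|f_t\|_2$. Apply the Cauchy--Schwarz inequality to both sums, use (\ref{coefficients}) and (\ref{dual}), and take the supremum over $\|f\|=1$. The result is
\begin{equation} \label{nearorth}
\frac LT\|\Pi_{\cV}r^{\theta}\|^2\le C_0\left\{\int_0^1(\theta-\chi')^2+\Delta\right\}+o(1),
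\end{equation}
where $C_0$ does not depend on $\theta$ or $\chi$. Here $\Delta:=0$ if $\rho=0$, and otherwise
\begin{equation*}
\Delta:=\frac{L}{\rho T}\sum_{t=1}^T(\rho\delta_t-\chi_t)^2
=\frac3T\sum_{t=1}^T\left\{\frac{\theta'(\tau_t)}{2\kappa}-2\kappa\,\chi(t/T)\right\}^2 .
\end{equation*}
The second form uses the definition of $\kappa$ and the mean value theorem, with $\tau_t\in[(t-1)/T,t/T]$.

\medskip
\noindent{\em Step 3: the value of $\Lambda(r^{\theta})$.} Let $\gamma_l:=E(u_{t+l}v_t)$. This is zero for $l\le0$ and absolutely summable, and its sum is $\bs{b}'\bs{\gamma}$. Let $\omega(t,t')$ be the number of $s\in\{1,\ldots,T-L\}$ with $t,t'\in I_s$, divided by $L+1$. Because $E(mv_{t'})=0$,
\begin{equation*}
\Lambda(r^{\theta})=\sum_{t=1}^T\sum_{j=0}^LR_{t,t-j}\sum_{l\ge1}\gamma_l\,\omega(t,t-j-l).
\end{equation*}
For $L<t\le T-L$, we have $\omega(t,t-j-l)=\max\{0,1-(j+l)/(L+1)\}$. For these $t$, the innermost sum is $(1-j/L)\bs{b}'\bs{\gamma}+o(1)$, uniformly in $j$. The remaining $2L$ values of $t$ contribute $O(L)$, since $0\le\omega\le1$. By (\ref{Rshape}),
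\begin{equation} \label{Lambdatrial}
\frac{\Lambda(r^{\theta})}{T}\rightarrow\bs{b}'\bs{\gamma}\int_0^1\!\!\int_0^1\{1+3\theta(\tau)(1-2a)\}(1-a)\,da\,d\tau
=\frac{\bs{b}'\bs{\gamma}}{2}\left(1+\int_0^1\theta\right).
\end{equation}
Together, (\ref{lipschitz}), (\ref{trial}), (\ref{nearorth}), and (\ref{Lambdatrial}) yield
\begin{equation} \label{combined}
\left|\frac{\Lambda(r)}{T}-\frac{\bs{b}'\bs{\gamma}}{2}\left(1+\int_0^1\theta\right)\right|
\le C_1\left\{\int_0^1(\theta-\chi')^2+\Delta\right\}^{1/2}+o(1),
\end{equation}
where $C_1$ does not depend on $\theta$ or $\chi$.

\medskip
\noindent{\em Step 4: the choice of $\theta$ and $\chi$.} Since $F$ is continuous on $[0,\infty]$, it is enough to prove (b) along subsequences on which $\kappa\rightarrow\kappa_0\in[0,\infty]$. If $0<\kappa_0<\infty$, take
\begin{equation*}
\theta(\tau)=\frac{\cosh\{\kappa_0(2\tau-1)\}}{\cosh\kappa_0}, \qquad \chi=\frac{\theta'}{4\kappa_0^2}.
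\end{equation*}
Then $\chi'=\theta$, $\Delta\rightarrow0$, and $\int_0^1\theta=\kappa_0^{-1}\tanh\kappa_0$. If $\kappa_0=0$, take $\theta\equiv1$ and $\chi(\tau)=\tau$. Then $\chi'=\theta$ and $\Delta\le12\kappa^2\rightarrow0$. In both cases (b) follows from (\ref{combined}).

If $\kappa_0=\infty$, take $\chi\equiv0$. Then $\Delta\rightarrow0$ for every fixed $\theta$, and (\ref{combined}) gives
\begin{equation*}
\limsup\left|\Lambda(r)/T-\bs{b}'\bs{\gamma}/2\right|\le\left(C_1+|\bs{b}'\bs{\gamma}|\right)\left(\int_0^1\theta^2\right)^{1/2}.
\end{equation*}
The right-hand side can be made arbitrarily small while keeping $\theta(0)=\theta(1)=1$. \qed

\bigskip

For $1\le s\le T-L$ and $1\le k\le d$, let $g^{s,k}\in\cH$ equal $\varepsilon_{s,k}/\sqrt{L+1}$ in the periods $t\in I_s$ and zero in all other periods. Here $\varepsilon_{s,k}$ is the $k$th entry of $\bs{\varepsilon}_s$. The $g^{s,k}$s are adapted and orthonormal.

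\begin{alemma} \label{geometry}
$\sum_{s,k}\dist(g^{s,k},\cN)^2=o(T)$.
\end{alemma}

\noindent{\em Proof}: Write $g=g^{s,k}$, and note that $\dist(g,\cN)^2=\|\Pi_{\cV}g\|^2+\dist(g,\cW)^2$.

Let $\bs{\psi}_l$ be the $k$th column of $\bs{\Psi}_l$. For $f\in\cV$, the restrictions that define $\cV$ give
\begin{equation*}
\sqrt{L+1}\,\langle g,f\rangle=\sum_{l=0}^L\;\sum_{t\in I_{s+l}\cap I_s}\bs{c}_{t,s+l}'\bs{\psi}_l
=-\sum_{l=0}^L\;\sum_{t\in I_{s+l}\setminus I_s}\bs{c}_{t,s+l}'\bs{\psi}_l .
\end{equation*}
The set $I_{s+l}\setminus I_s$ has at most $l$ elements. By (\ref{coefficients}), $\|\Pi_{\cV}g\|\le C\sum_{l\le L}|\bs{\psi}_l|\sqrt{l/(L+1)}$. This bound does not depend on $s$, and it tends to zero by dominated convergence.

Next, fix $\epsilon>0$. The inverse of $\bs{\Psi}(z)$ is continuous on the unit circle, so it can be approximated uniformly by trigonometric polynomials. Hence there are an integer $M$ and vectors $\bs{a}_l$, not depending on $s$, such that $\|\varepsilon_{s,k}-\sum_{|l|\le M}\bs{a}_l'\bs{w}_{s+l}\|_2\le\epsilon$. If $s>M$ and $s+M\le t\le s+L-M$, all of the dates $s+l$ belong to $J_t$. For such $t$, replace $\bs{w}_{s+l}$ by $\bs{h}_{s+l}$ minus the average of $\bs{h}$ over $J_t$. The set $J_t$ has at least $t-s+1$ elements, so by (\ref{spectral}) the replacement adds an error with mean square at most $C_{\epsilon}/(t-s+1)$. In the other periods of $I_s$, of which there are at most $2M$, approximate $g_t$ by zero. For $s>M$, this gives
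\begin{equation*}
\dist(g,\cW)^2\le2\epsilon^2+\frac{2M+2C_{\epsilon}\{1+\ln(L+1)\}}{L+1}.
\end{equation*}
The terms with $s\le M$ contribute at most $dM$ to the sum. Since $\epsilon$ is arbitrary, the lemma follows. \qed

\begin{alemma} \label{expansion}
With probability approaching one, $\sum_i\bs{Z}_i'\bs{D}\bs{D}'\bs{Z}_i$ is nonsingular. Let $u\in\cH$ be adapted, and set $r:=u-\Pi_{\cV}u$. There is a nonrandom number $\Theta$, with $|\Theta|\le C\sqrt{LT}\|r\|$, such that
\begin{equation*}
\bs{u}'\bs{P}\bs{v}=\bs{u}'\bs{v}-\Theta+O_p\left(\sqrt n\,\|r\|\right)+o_p\left(\sqrt{LT}\,\|r\|\right).
\end{equation*}
If $L/T\rightarrow0$, then $\Theta=d\,\Lambda(r)+o(\sqrt{LT}\|r\|)$.
\end{alemma}

\noindent{\em Proof}: {\em Step 1: coordinates.} Let $\bs{\phi}_t$ be a nonsingular linear transformation of $(\bs{h}_s)_{s\in J_t}$ with $E(\bs{\phi}_t\bs{\phi}_t')=\bs{I}$. Its dimension is at most $d(L+1)$. Writing $f_t=\bs{\phi}_t'\bs{a}_t$ identifies $\cW$ isometrically with a Euclidean space. In these coordinates, let $\bs{U}$ and $\bs{U}_{\perp}$ have orthonormal columns that span $\cV$ and $\cN$, and set $\bs{Q}:=\bs{U}_{\perp}\bs{U}_{\perp}'$. Let $\bs{\Phi}_t$ have rows $\bs{\phi}_{i,t}'$, and set $\bs{S}_t:=\bs{\Phi}_t'\bs{\Phi}_t/n$. Let $\bs{\Phi}$ and $\bs{S}$ be the corresponding block-diagonal matrices.

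I use Theorem 5.39 of \cite{Vershynin2012}. It concerns an $n\times q$ matrix with independent sub-Gaussian rows whose second-moment matrix is the identity. With probability at least $1-2\exp(-a^2/C)$, all singular values of such a matrix lie within $C\sqrt q+a$ of $\sqrt n$, where $C$ depends only on the sub-Gaussian norm of the rows. That norm is bounded here, because linear combinations of $\bs{\phi}_t$ belong to $\cL$. Take $a$ to be a large multiple of $\sqrt{\ln T}$. A union bound shows that the event
\begin{equation*}
\mathcal{E}:=\left\{\max_t\|\bs{S}_t-\bs{I}\|_{\op}\le\epsilon_n\right\}, \qquad \epsilon_n:=C\sqrt{(L+\ln T)/n}\rightarrow0,
\end{equation*}
has probability approaching one. Assume $\epsilon_n\le1/2$. On $\mathcal{E}$, the matrix $\bs{U}'\bs{S}\bs{U}$ is nonsingular, which proves the first claim.

Set $\bs{H}_t:=\bs{S}_t^{-1}$ if $\|\bs{S}_t-\bs{I}\|_{\op}\le\epsilon_n$, and $\bs{H}_t:=\bs{I}$ otherwise. Then $\bs{H}_t$ is $\cF_t$-measurable. The block-diagonal matrix $\bs{H}$ always satisfies $\|\bs{H}-\bs{I}\|_{\op}\le2\epsilon_n$, and $\bs{H}=\bs{S}^{-1}$ on $\mathcal{E}$.

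Let $\bs{\xi}_i$ and $\bs{\alpha}_i$ stack $\bs{\phi}_{i,t}v_{i,t}$ and $\bs{\phi}_{i,t}r_{i,t}$ over $t$. Then $E(\bs{\xi}_i)=\bs{0}$ and $E(\bs{\xi}_i\bs{\xi}_i')=\sigma^2\bs{I}$. The mean $\overline{\bs{\alpha}}:=E(\bs{\alpha}_i)$ is the coordinate vector of $\Pi_{\cW}r$, which lies in $\cN$. Thus $\overline{\bs{\alpha}}=\bs{Q}\overline{\bs{\alpha}}$ and $|\overline{\bs{\alpha}}|\le\|r\|$. Also, $|\bs{Q}\bs{\xi}_1|^2$ is the sum of $(f\cdot v)^2$ over an orthonormal basis of $\cN$. Minkowski's inequality, (\ref{moments}), and (\ref{martingale}) give
\begin{equation} \label{fourth}
\big\||\bs{\alpha}_1|^2\big\|_2\le CL\|r\|^2 \qquad\text{and}\qquad \big\||\bs{Q}\bs{\xi}_1|^2\big\|_2\le CT .
\end{equation}
Define $\Theta:=E(\bs{\alpha}_1'\bs{Q}\bs{\xi}_1)$. The stated bound on $|\Theta|$ follows from (\ref{fourth}). Finally, set $\bs{\xi}:=n^{-1/2}\sum_i\bs{\xi}_i$ and $\bs{\alpha}:=n^{-1/2}\sum_i(\bs{\alpha}_i-\overline{\bs{\alpha}})$.

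\medskip
\noindent{\em Step 2: an exact decomposition.} On $\mathcal{E}$, we have $\bs{P}=n^{-1}\bs{\Phi}\bs{U}(\bs{U}'\bs{S}\bs{U})^{-1}\bs{U}'\bs{\Phi}'$. The columns of $\bs{S}^{1/2}\bs{U}$ and $\bs{S}^{-1/2}\bs{U}_{\perp}$ span orthogonal complements, which gives the familiar identity
\begin{equation*}
\bs{U}(\bs{U}'\bs{S}\bs{U})^{-1}\bs{U}'=\bs{H}-\bs{H}\bs{U}_{\perp}(\bs{U}_{\perp}'\bs{H}\bs{U}_{\perp})^{-1}\bs{U}_{\perp}'\bs{H}.
\end{equation*}
Moreover, $\bs{P}(\bs{u}-\bs{r})=\bs{u}-\bs{r}$, $n^{-1/2}\bs{\Phi}'\bs{v}=\bs{\xi}$, and $n^{-1/2}\bs{\Phi}'\bs{r}=\sqrt n\,\overline{\bs{\alpha}}+\bs{\alpha}$. Let $\bs{M}_t$ be the projection on the orthogonal complement of the columns of $\bs{\Phi}_t$. Using $\overline{\bs{\alpha}}=\bs{Q}\overline{\bs{\alpha}}$, we obtain, on $\mathcal{E}$,
\begin{equation} \label{decomposition}
\bs{u}'\bs{P}\bs{v}=\bs{u}'\bs{v}-\sum_t\bs{r}_t'\bs{M}_t\bs{v}_t-\sqrt n\,\overline{\bs{\alpha}}'\bs{H}\bs{\xi}
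-\bs{\alpha}'\bs{H}\bs{U}_{\perp}(\bs{U}_{\perp}'\bs{H}\bs{U}_{\perp})^{-1}\bs{U}_{\perp}'\bs{H}\bs{\xi}.
\end{equation}
The terms on the right are defined off $\mathcal{E}$ as well, and the moments below are unconditional.

The second term is a martingale sum with variance at most $\sigma^2n\|r\|^2$. The blocks of $\bs{H}\bs{\xi}$ are martingale differences with variance matrices $\sigma^2E(\bs{H}_t\bs{S}_t\bs{H}_t)\le\sigma^2E(2\bs{I}+\bs{S}_t)=3\sigma^2\bs{I}$. So the third term has second moment at most $3\sigma^2n\|r\|^2$. Both terms are $O_p(\sqrt n\|r\|)$.

In the same way, the blocks of $(\bs{H}-\bs{I})\bs{\xi}$ are martingale differences with variance matrices at most $C\epsilon_n^2\bs{I}$. Since $\bs{U}_{\perp}$ has $dT$ columns, $E|\bs{U}_{\perp}'(\bs{H}-\bs{I})\bs{\xi}|^2\le C\epsilon_n^2T$ and $E|\bs{U}_{\perp}'\bs{\xi}|^2=\sigma^2dT$. Furthermore, $\|\bs{H}\bs{U}_{\perp}(\bs{U}_{\perp}'\bs{H}\bs{U}_{\perp})^{-1}-\bs{U}_{\perp}\|_{\op}\le C\epsilon_n$ and $E|\bs{\alpha}|^2\le CL\|r\|^2$. The bilinear form at the end of (\ref{decomposition}) is therefore
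\begin{equation*}
\bs{\alpha}'\bs{Q}\bs{\xi}+O_p\left(\epsilon_n\sqrt{LT}\|r\|\right).
\end{equation*}

Write $\bs{\alpha}'\bs{Q}\bs{\xi}=n^{-1}\sum_{i,j}\zeta_{i,j}$, where $\zeta_{i,j}:=(\bs{\alpha}_i-\overline{\bs{\alpha}})'\bs{Q}\bs{\xi}_j$. For $i\ne j$, $\zeta_{i,j}$ has mean zero and is uncorrelated with every other off-diagonal term except $\zeta_{j,i}$. The off-diagonal part thus has second moment at most $2E\zeta_{1,2}^2\le2\sigma^2E|\bs{\alpha}_1|^2\le CL\|r\|^2$. The diagonal part has mean $\Theta$ and, by (\ref{fourth}), variance at most $CLT\|r\|^2/n$. Hence $\bs{\alpha}'\bs{Q}\bs{\xi}=\Theta+o_p(\sqrt{LT}\|r\|)$, which proves the expansion.

\medskip
\noindent{\em Step 3: the value of $\Theta$.} Suppose $L/T\rightarrow0$. Let $\Pi^{\circ}$ be the projection on the span of the $g^{s,k}$s. By Lemma \ref{geometry},
\begin{equation*}
\|\Pi_{\cN}-\Pi^{\circ}\|_F^2=dT+d(T-L)-2\sum_{s,k}\|\Pi_{\cN}g^{s,k}\|^2=dL+2\sum_{s,k}\dist(g^{s,k},\cN)^2=o(T).
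\end{equation*}
Let $\bs{Q}^{\circ}$ be the matrix of $\Pi_{\cW}\Pi^{\circ}\Pi_{\cW}$ in the coordinates of $\cW$. Multiplication by a projection does not increase the Frobenius norm, so $E|(\bs{Q}-\bs{Q}^{\circ})\bs{\xi}_1|^2=\sigma^2\|\bs{Q}-\bs{Q}^{\circ}\|_F^2=o(T)$. By (\ref{fourth}), $\Theta$ is within $o(\sqrt{LT}\|r\|)$ of
\begin{equation*}
E(\bs{\alpha}_1'\bs{Q}^{\circ}\bs{\xi}_1)=\sum_{s,k}E\left[(\Pi_{\cW}g^{s,k}\cdot r)(\Pi_{\cW}g^{s,k}\cdot v)\right].
\end{equation*}

The projection $\Pi_{\cW}$ acts period by period, so $\Pi_{\cW}g^{s,k}$ is adapted and vanishes outside $I_s$. For any $f\in\cH$ that vanishes outside $I_s$, (\ref{moments}) gives $\|f\cdot r\|_2\le C\|f\|(\sum_{t\in I_s}Er_t^2)^{1/2}$. In view of (\ref{martingale}), replacing $\Pi_{\cW}g^{s,k}$ by $g^{s,k}$ in the last display changes it by at most
\begin{equation*}
C\sum_{s,k}\dist(g^{s,k},\cW)\Big(\sum_{t\in I_s}Er_t^2\Big)^{1/2}
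\le C\Big(\sum_{s,k}\dist(g^{s,k},\cN)^2\Big)^{1/2}\sqrt L\,\|r\|=o\left(\sqrt{LT}\|r\|\right).
\end{equation*}
After the replacement, the sum is
\begin{equation*}
\frac{1}{L+1}\sum_{s=1}^{T-L}\;\sum_{t,t'\in I_s}E\left(|\bs{\varepsilon}_s|^2r_tv_{t'}\right).
\end{equation*}
Write $r_t=\bs{a}'\bs{\varepsilon}_{t'+1}+\zeta$, where $\zeta\in\cL$ does not involve $\bs{\varepsilon}_{t'+1}$. Because $t'+1>s$, the pair $(\bs{\varepsilon}_{t'+1},v_{t'})$ is independent of $(\bs{\varepsilon}_s,\zeta)$. Hence $E(|\bs{\varepsilon}_s|^2r_tv_{t'})=d\,E(\bs{a}'\bs{\varepsilon}_{t'+1}v_{t'})=d\,E(r_tv_{t'})$, and the sum equals $d\,\Lambda(r)$. \qed

\subsection*{Theorem \ref{main} proof}

Let $u_t=\bs{b}_k'\bs{w}_{t-l}$, with $0\le l\le p$, and let $r=u-\Pi_{\cV}u$. By Lemma \ref{residual}(a) and A5,
\begin{equation*}
\|r\|^2=o(T) \qquad\text{and}\qquad \sqrt{LT}\|r\|\le C\left(T+\sqrt{TL\ln L}\right)=CT+o(\sqrt{nT}).
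\end{equation*}
Lemma \ref{expansion} then gives $\bs{u}'\bs{P}\bs{v}=\bs{u}'\bs{v}-\Theta+o_p(T+\sqrt{nT})$. I claim that
\begin{equation} \label{numerator}
\bs{u}'\bs{P}\bs{v}=\bs{u}'\bs{v}-dT\,F(\kappa_k)\,\bs{b}_k'\bs{\gamma}+o_p\left(T+\sqrt{nT}\right).
\end{equation}
It suffices to check this along subsequences on which $T/n$ either tends to zero or is bounded away from zero. In the first case, $T$ and $\Theta$ are both $o(\sqrt{nT})$. In the second case, A5 implies $(L\ln L)/T\rightarrow0$. Lemmas \ref{expansion} and \ref{residual}(b) then give $\Theta=dTF(\kappa_k)\bs{b}_k'\bs{\gamma}+o(T)$. This proves (\ref{numerator}).

Since $\bs{x}_t^{\circ}=\sum_{l,k}\bs{B}_l\bs{\Omega}\bs{b}_k(\bs{b}_k'\bs{w}_{t-l})$, linearity gives
\begin{equation} \label{numerator2}
\bs{X}^{\circ\prime}\bs{P}\bs{v}=\bs{X}^{\circ\prime}\bs{v}-dT\,\bs{B}\bs{F}_{T,L}\bs{\gamma}+o_p\left(T+\sqrt{nT}\right).
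\end{equation}
Next, $|(\bs{I}-\bs{P})\bs{u}|^2=|(\bs{I}-\bs{P})\bs{r}|^2\le|\bs{r}|^2$, and $E|\bs{r}|^2=n\|r\|^2=o(nT)$. Hence $\bs{X}^{\circ\prime}(\bs{I}-\bs{P})\bs{X}^{\circ}=o_p(nT)$. The matrix $\bs{X}^{\circ\prime}\bs{X}^{\circ}/(nT)$ has mean $\bs{A}$, and its entries have variances of order $1/n$. Therefore $\widetilde{\bs{A}}\pto\bs{A}$. The expansion in the theorem now follows from (\ref{tsls}) and (\ref{numerator2}), because $\bs{F}_{T,L}$ is bounded and $\bs{s}_{n,T}=O_p(1)$.

By (\ref{martingale}), the vectors $T^{-1/2}\sum_t\bs{x}^{\circ}_{i,t}v_{i,t}$ have mean zero, variance matrix $\sigma^2\bs{A}$, and bounded fourth moments. They are i.i.d.\ across $i$, so Lyapunov's theorem gives $\bs{s}_{n,T}\dto N(\bs{0},\sigma^2\bs{A}^{-1})$. Finally, $\widetilde{\bs{\beta}}\pto\bs{\beta}$, the sample second moments of the differenced regressors are $O_p(1)$, and the average of $(v_{i,t+1}-v_{i,t})^2$ converges in probability to $2\sigma^2$. Thus $\widetilde{\sigma}^2\pto\sigma^2$. \qed

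\subsection*{Theorem \ref{compare} proof}

Let $u_t$ be an entry of $\bs{x}^{\circ}_t$, and let $\ddot{u}_t$ and $\ddot{v}_t$ denote FOD transforms. By (\ref{spectral}), $E(\ddot{u}_t-u_t)^2\le C/(T-t)$. For $t>p$, replace each $\bs{w}_{t-l}$ in $u_t$ by $\bs{h}_{t-l}$ minus the average of the $\min(t,L)$ lags in $\bs{z}_t$. The result is a linear combination of the instruments, and it differs from $u_t$ by at most $C/\min(t,L)$ in mean square. After enlarging $C$ to cover $t\le p$,
\begin{equation} \label{fodfit}
E|(\bs{I}-\bs{P}_t)\bs{u}_t|^2\le Cn/\min(t,L).
\end{equation}
It follows that $\sum_tE|\bs{P}_t\ddot{\bs{u}}_t-\bs{u}_t|^2\le Cn(\ln T+T/L)=o(nT)$. Hence $\sum_t\ddot{\bs{X}}_t'\bs{P}_t\ddot{\bs{X}}_t/(nT)\pto\bs{A}$.

Let $e_t:=\ddot{u}_t-E(\ddot{u}_t|\cF_t)$. Since $u_t$ is $\cF_t$-measurable, $e_t$ and $\ddot{u}_t-e_t-u_t$ both have mean square at most $C/(T-t)$. Write
\begin{equation*}
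\sum_{t<T}\ddot{\bs{u}}_t'\bs{P}_t\ddot{\bs{v}}_t-\bs{u}'\bs{v}
=\sum_{t<T}\{\bs{P}_t(\ddot{\bs{u}}_t-\bs{e}_t)-\bs{u}_t\}'\ddot{\bs{v}}_t
+\Big(\sum_{t<T}\bs{u}_t'\ddot{\bs{v}}_t-\bs{u}'\bs{v}\Big)
+\sum_{t<T}\bs{e}_t'\bs{P}_t\ddot{\bs{v}}_t .
\end{equation*}
I show that each of the three terms is $o_p(\sqrt{nT})$.

The FOD matrix is upper triangular and has orthonormal rows. So, if each $\bs{a}_t$ is $\cF_t$-measurable, $\sum_t\bs{a}_t'\ddot{\bs{v}}_t$ can be rearranged as a martingale sum in the $\bs{v}_s$s, with variance $\sigma^2\sum_tE|\bs{a}_t|^2$. By (\ref{fodfit}), the first term has second moment $o(nT)$.

The second term equals
\begin{equation*}
\sum_{t<T}(c_t-1)\bs{u}_t'\bs{v}_t-\bs{u}_T'\bs{v}_T-\sum_{s=2}^T\Big(\sum_{t=1}^{s-1}\frac{c_t\bs{u}_t}{T-t}\Big)'\bs{v}_s .
\end{equation*}
By (\ref{spectral}), its second moment is at most $Cn\{1+\sum_s\sum_{t<s}(T-t)^{-2}\}\le Cn\ln T$.

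For the third term, the pairs $(e_{i,t},\ddot{v}_{i,t})$ are i.i.d.\ across $i$, have mean zero, and are independent of $\cF_t$. Given $\cF_t$, the variable $\bs{e}_t'\bs{P}_t\ddot{\bs{v}}_t$ therefore has mean $\text{tr}(\bs{P}_t)E(e_t\ddot{v}_t)$ and variance at most $C\,\text{tr}(\bs{P}_t)/(T-t)$. Here $\text{tr}(\bs{P}_t)\le dL$. With $\gamma_l:=E(u_{t+l}v_t)$, direct calculation gives
\begin{equation*}
E(e_t\ddot{v}_t)=E(\ddot{u}_t\ddot{v}_t)=-\frac{1}{(T-t)(T-t+1)}\sum_{l=1}^{T-t}l\gamma_l ,
\end{equation*}
as in Lemma 1 of \cite{Phillips2026}. The absolute values of these numbers sum over $t$ to at most $\sum_l|\gamma_l|$. By Minkowski's inequality, the third term has $L^2$ norm at most $C(L+\sqrt{LT})=o(\sqrt{nT})$.

This proves the first claim. The second follows by subtracting it from the expansion in Theorem \ref{main} and multiplying by $\sqrt{n/T}$. \qed

\subsection*{Corollary \ref{ar1cor} proof}

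Take $h_{i,t}=x_{i,t}=y_{i,t-1}$, $\mu_i=\eta_i/(1-\beta)$, $\varepsilon_{i,t}=v_{i,t-1}/\sigma$, and $\Psi(z)=\sigma/(1-\beta z)$. Then A1 through A4 hold with $d=1$ and $B=1$. Moreover,
\begin{equation*}
A=\frac{\sigma^2}{1-\beta^2}, \qquad \gamma=\frac{\sigma^2}{1-\beta}, \qquad
\Omega=\frac{\sigma^2}{(1-\beta)^2}, \qquad \Sigma_{\mu}=\frac{E(\eta_i^2)}{(1-\beta)^2}.
\end{equation*}
Thus $\rho_1=E(\eta_i^2)/\sigma^2$, $F_{T,L}=F(\kappa)$, $\gamma/A=1+\beta$, and $\sigma^2/A=1-\beta^2$. Both claims follow from Theorem \ref{main}. \qed

\end{document}
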